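# Nearly Lossless Certification of Incremental Quadratic Constraints for Smooth Neural Networks via Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental quadratic constraints express Lipschitz continuity, monotonicity and closed-loop contraction of a neural network in a form suited to convex optimization. Hashemi, Ruths and Fazlyab gave a Linear Matrix Inequality (LMI) that is sufficient for such a constraint to hold on a region. We add one network-wide multiplier to their LMI and prove a converse. For smooth activations, the new LMI certifies, up to any margin $\eta$, every valid constraint that is concave in the output increment. For bounded depth, spectral norms, curvature and input radius, its size is $2^{O(\eta^{-2}\log(2/\eta))}$ times the fourth power of the problem dimension. We complement this in two ways. First, layerwise certificates of any kind need $n^{\Omega(\eta^{-2})}$ branch-and-bound cells to reach this accuracy on some networks with $n$ neurons. Second, the exponent $\eta^{-2}$ is optimal under the Gap Exponential Time Hypothesis, and smoothness cannot be dropped unless P = NP.

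## 1. Introduction

Many guarantees for classifiers and learned controllers follow from a quadratic inequality between increments of a network's input and increments of its output. Hashemi, Ruths and Fazlyab (2021) showed how to certify such an inequality on a region: one describes each activation layer by quadratic constraints and combines the layers in one LMI. A feasible LMI proves the inequality, but an infeasible one is inconclusive. The layers are treated as if they were driven by unrelated inputs, and no choice of layer multipliers repairs this loss.

In this paper we remove the loss, up to a prescribed margin, for networks with smooth activations. We construct a convex cone of multipliers that couple all layers. The cone depends on the network, the region and the margin, but not on the inequality being certified. The resulting LMI contains that of Hashemi et al. as a special case, and its accuracy is measured against the true network. Requiring a smaller margin multiplies its size by a factor independent of the widths and the input dimension. We also show that input splitting cannot give layerwise certificates this property, and that the dependence on the margin is nearly optimal. The contribution is theoretical: the constants we prove are far too large for computation.

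### 1.1 Related Work

The closest work is Hashemi et al. (2021), which localizes LipSDP (Fazlyab et al., 2019). Xu and Sivaranjani (2026) refine the local slope bounds and decompose the LMI. Noori et al. (2024) find the complete set of incremental constraints for a ReLU layer. These are layerwise descriptions, and Proposition 1 below covers even complete layerwise descriptions on exact reachable sets.

**Accuracy of certificates.** For one hidden layer and scalar output, Wang et al. (2022) prove a factor $\sqrt{\pi/2}$ for LipSDP, relative to a surrogate in which slopes vary independently. Kuang et al. (2026) show that slope-based bounds can be arbitrarily far from the true constant. Polynomial hierarchies (Latorre et al., 2020; Chen et al., 2020) tighten the bounds, but the exponent of their size grows with the level. Integer programming and branch and bound (Jordan and Dimakis, 2020; Bhowmick et al., 2021; Shi et al., 2022) have exponential worst-case cost; see Froese et al. (2025) for parameterized hardness. Ataei (2027) proves that a moment relaxation for output bounds has a gap of second order as the radius tends to zero. To our knowledge, no earlier certificate of fixed polynomial size reaches every fixed accuracy at a fixed radius.

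**Techniques.** We combine color coding and random separation (Alon et al., 1995; Cai et al., 2006) with disjunctive and lifted relaxations (Balas, 1998; Lovász and Schrijver, 1991). The analysis uses conditioning, as in Barak et al. (2011). Thresholding a matrix to decouple a sparse problem appears in Del Pia et al. (2025), and near-linearity of smooth networks in Liu et al. (2020). Brandão and Harrow (2015) give additive schemes with running time $n^{O(1/\eta^2)}$ for related operator norms.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb S^n$ for symmetric matrices, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\circ$ for the entrywise product. A tuple of vectors is a stacked column, and $\mathbf 1_S$ is the indicator vector of $S$. Constants in $O(\cdot)$ are absolute.

## 2. Problem Statement

Consider the network
$$x_0=x,\qquad x_{k+1}=\phi_k(W_kx_k+b_k)\quad(0\le k<\ell),\qquad f(x)=W_\ell x_\ell+b_\ell,$$
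with $n_0$ inputs, $n_f$ outputs, and $n$ neurons in $\ell\ge1$ hidden layers. Given a region $\mathcal C_0$ and $Q_f\in\mathbb S^{n_0+n_f}$, the goal is to certify
$$\begin{bmatrix}x-x'\\ f(x)-f(x')\end{bmatrix}^\top Q_f\begin{bmatrix}x-x'\\ f(x)-f(x')\end{bmatrix}\ge0\qquad\forall x,x'\in\mathcal C_0.\tag{1}$$
We then call $Q_f$ *valid* for $f$ on $\mathcal C_0$.

Let $\mathbf x=(x_0,\dots,x_\ell)$, and define $E_k$ by $x_k=E_k\mathbf x$. Let $\mathcal Q_k\ni0$ be any set of matrices valid for $\phi_k$ on the pre-activations reachable from $\mathcal C_0$. The main theorem of Hashemi et al. states that (1) holds if
$$M(Q_0,\dots,Q_{\ell-1},Q_f)=\sum_{k=0}^{\ell-1}\begin{bmatrix}W_kE_k\\E_{k+1}\end{bmatrix}^\top Q_k\begin{bmatrix}W_kE_k\\E_{k+1}\end{bmatrix}-\begin{bmatrix}E_0\\W_\ell E_\ell\end{bmatrix}^\top Q_f\begin{bmatrix}E_0\\W_\ell E_\ell\end{bmatrix}\preceq0\tag{2}$$
for some $Q_k\in\mathcal Q_k$.

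We seek a sufficient condition that, whenever $Q_f$ is valid, also certifies the slightly weaker constraint
$$Q_f^\eta=Q_f+\eta\|Q_f\|\operatorname{blkdiag}(I_{n_0},0).$$
We achieve this when $Q_f$ is *output-concave*, meaning that its lower right $n_f\times n_f$ block is negative semidefinite. That block is zero for one-sided Lipschitz continuity and strong monotonicity. The following two applications are output-concave as well.

### 2.1 Robustness of Classifiers

A Lipschitz bound $L$ on $\mathcal C_0$ converts a classification margin into a certified input radius. It corresponds to $Q_f=\operatorname{blkdiag}(L^2I,-I)$.

### 2.2 Contraction of Feedback Loops

For the system $x_+=A_px+B_pf(x)$ and $P\succ0$, the inequality $(x_+-x'_+)^\top P(x_+-x'_+)\le\gamma(x-x')^\top P(x-x')$ corresponds to
$$Q_f=\operatorname{blkdiag}(\gamma P,0)-[A_p\ B_p]^\top P\,[A_p\ B_p].\tag{3}$$
Here $P$ is unknown, so the cone of multipliers must not depend on $Q_f$.

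## 3. Network-Wide Representation of Nonlinearities

We make the following assumption throughout Sections 3 and 4.

**Assumption 1.** The activation $\varphi_j$ of each neuron is differentiable, $|\varphi_j'|\le1$, and $\varphi_j'$ is $\kappa$-Lipschitz for some $\kappa>0$. The region $\mathcal C_0$ is compact, has nonempty interior, and is the solution set of an LMI of order $s$.

This covers tanh, sigmoid and softplus, and, after rescaling, GELU and SiLU. The region may be a box, a polytope or an ellipsoid. Fix $c\in\mathcal C_0$, let $R=\max_{x\in\mathcal C_0}\|x-c\|$, and put
$$\Gamma=\ell\,\max\{1,\kappa R\}\,\max\Big\{1,\max_{0\le j\le k\le\ell}\|W_j\|\cdots\|W_k\|\Big\}.$$
Note that $R$ is a Euclidean radius: a centered box of half-width $\epsilon$ has $R=\epsilon\sqrt{n_0}$.

### 3.1 Deviation from the Linearization

Write the vector of all pre-activations as $z=\mathbf W\mathbf x+\mathbf b\in\mathbb R^n$, and let $\mathbf W_h$ consist of the last $n$ columns of $\mathbf W$. Let $z^c$ be the value of $z$ at $c$, and define
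$$D=\operatorname{diag}(\varphi_j'(z_j^c)),\qquad [A\ \ K]=(I-\mathbf W_hD)^{-1}\mathbf W,\qquad K\in\mathbb R^{n\times n},$$
$$\psi_j(t)=\kappa\varphi_j(z_j^c+t/\kappa)-\kappa\varphi_j(z_j^c)-D_{jj}t.$$
The matrix $K$ is strictly block lower triangular with $\ell$ block rows. Each $\psi_j'$ is $1$-Lipschitz, and $\psi_j(0)=\psi_j'(0)=0$. In the variables $\xi=\kappa(x-c)\in\mathcal C:=\kappa(\mathcal C_0-c)$ and $u=\kappa(z-z^c)$, the network reads
$$u=A\xi+K\psi(u).$$
We denote the solution by $u(\xi)$.

Call $\delta\in\mathbb R^n$ *admissible* if $|D_{jj}+\delta_j|\le1$ for all $j$. Every vector of tangent or secant slopes of $\psi$ is admissible. With $\Delta=\operatorname{diag}(\delta)$, let $w(\delta,v)$ be the solution of $w=\Delta(Av+Kw)$. A *tangent pair* is a vector $(v,w(\psi'(u(\xi)),v))$ with $\xi\in\mathcal C$ and $v\in\mathbb R^{n_0}$. Finally, define the matrix $T$ by
$$T\mathbf x=\big(x_0,\ (x_1,\dots,x_\ell)-D\mathbf W\mathbf x\big).$$

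**Lemma 1.** Let $\delta$ be admissible and $w=w(\delta,v)$.

1. $\|(I-K\Delta)^{-1}[A\ K]\|\le\Gamma$. Moreover, $\|\xi\|\le\Gamma$ and $\|u(\xi)\|\le\Gamma$ on $\mathcal C$.
2. $\|Av+Kw\|\le\Gamma\|v\|$ and $\|w\|\le2\Gamma\|v\|$. Every $\omega\in\mathbb R^n$ satisfies $\|\omega-w\|\le3\Gamma\|\omega-\Delta(Av+K\omega)\|$.
3. $T^{-1}(v,\omega)=(v,D(Av+K\omega)+\omega)$. The tangent pairs are exactly the directional derivatives of $x\mapsto T\mathbf x(x)$ at points of $\mathcal C_0$.

### 3.2 Hashed Activation Patterns

Fix an integer $r\ge(150\Gamma^6)^2$ and set
$$\tau=\Gamma/\sqrt r,\qquad\theta=r^{-(\ell+8)},\qquad m=\theta^{-(3\ell+4)}.$$
By Lemma 1, at any one input at most $r$ neurons have $|u_j|>\tau$, and the others are nearly linear. Listing the possible exceptional sets would cost about $n^r$. We instead hash the neurons into $m$ buckets and list only the occupied buckets.

Choose a prime $q\in(n,2n]$, and let $\mathcal H$ consist of the maps $h(j)=(tj\bmod q)\bmod m$ for $1\le t<q$ (Fredman et al., 1984). Two distinct neurons $j,k$ collide under at most a fraction $2/m$ of these maps. Indeed, a collision forces $t(j-k)\equiv\pm im\pmod q$ for some $1\le i\le(q-1)/m$.

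A *pattern* $\sigma$ is a set $B$ of at most $r$ buckets, with two numbers from $\theta\mathbb Z\cap[-2\Gamma,2\Gamma]$ attached to each. Given $(h,\sigma)$, put $V=h^{-1}(B)$. For $j\in V$, let $\bar u_j,\bar w_j$ be the numbers attached to $h(j)$; for $j\notin V$, let both be zero. Set $\bar p=\psi(\bar u)$ and $\bar\delta=\psi'(\bar u)$.

Let $\mathcal P_{h,\sigma}$ be the convex set of $(y,\xi,p,v)\in\mathbb R^{n}\times\mathbb R^{n_0}\times\mathbb R^{n}\times\mathbb R^{n_0}$ satisfying:

- **(P1)** $y\ge0$, $\ \xi\in\mathcal C$, $\ \|v\|\le1$, and $\sum_{j:h(j)=a}y_j=\mathbf 1_B(a)$ for every bucket $a$.
- **(P2)** $\|A\xi+Kp\|\le\Gamma$, $\ \|A\xi+Kp-\bar u\circ y\|_\infty\le\tau$, and $\|p-\bar p\circ y\|\le\Gamma\tau$.
- **(P3)** $|\bar w_j-\bar\delta_j(Av+K(\bar w\circ y))_j|\le r(\theta+1-y_j)$ for every $j$.

Here $y$ relaxes the indicator of the exceptional neurons, and $p$ relaxes $\psi(u)$.

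### 3.3 The Cone of Multipliers

For each $(h,\sigma)$, introduce a linear functional $\mathbb E=\mathbb E_{h,\sigma}$ on polynomials of degree at most two in $(y,\xi,p,v,w)$. Such a functional is a symmetric matrix variable. We impose:

- **(M1)** $\mathbb E[g^2]\ge0$ for every affine $g$, and $\mathbb E[y_j^2]=\mathbb E[y_j]$ for every $j$.
- **(M2)** For every $i$, the vector $\mathbb E[y_i\cdot(y,\xi,p,v)]$ satisfies (P1)–(P3) with all constant terms multiplied by $\mathbb E[y_i]$.
- **(M3)** $\sum_i|\mathbb E[y_i(y_j-y_k)]|\le r\,\mathbb E[(y_j-y_k)^2]$ for all $j,k$.
- **(M4)** $\mathbb E\|(y,\xi,p)\|^2\le2r\,\mathbb E[1]$ and $\mathbb E\|w-\bar w\circ y\|^2\le(4\Gamma^2\tau)^2\,\mathbb E[1]$.

The hash functions are coupled through common variables $Y\in\mathbb S^n$ and $Z\in\mathbb S^{n_0+n}$. Let $Z_{11}$ be the leading $n_0\times n_0$ block of $Z$, and put $Z_h=Z-\sum_\sigma\mathbb E_{h,\sigma}[(v,w)(v,w)^\top]$. We impose:

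- **(G1)** $\operatorname{tr}Z_{11}=1$, $\ \operatorname{tr}Z\le5\Gamma^2$, and $\sum_{i,j}Y_{ij}\le r^2$.
- **(G2)** For every $h$: $Z_h\succeq0$, $\ \sum_\sigma\mathbb E_{h,\sigma}[1]\le1$, and $\sum_\sigma\mathbb E_{h,\sigma}[yy^\top]\le Y$ entrywise.
- **(G3)** The average of $\operatorname{tr}Z_h$ over $\mathcal H$ is at most $r^3/m$.

With slack variables for the absolute values in (M3), all these conditions form one LMI
$$\mathcal L_0+\mathcal L_1(Z)+\mathcal L_2(\Omega)\succeq0,\tag{4}$$
where $\mathcal L_1,\mathcal L_2$ are linear and $\Omega$ collects the variables other than $Z$. Let $\mathcal R_r$ be the set of feasible $Z$.

**Lemma 2.** The set $\mathcal R_r$ contains $(v,w)(v,w)^\top$ for every tangent pair with $\|v\|=1$. The feasible set of (4) is compact. The order of (4) and its number of variables are at most $(n_0+n+s)^4\,r^{O(\ell^2r)}$.

The next lemma is the main technical step. It shows that $\mathcal R_r$ contains little else.

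**Lemma 3.** Let $X_0\in\mathbb S^{n_0+n}$ satisfy $\|X_0\|\le1$, and suppose its quadratic form is nonnegative on all tangent pairs. Then $\langle X_0,Z\rangle>-1650\,\Gamma^8/\sqrt r$ for all $Z\in\mathcal R_r$.

The proof rests on the fact that a matrix of bounded norm has boundedly many large entries in each row. Strong interactions between neurons therefore form a graph of bounded degree. Under a typical hash function, one exceptional neuron and the occupied buckets determine its whole cluster in this graph. Conditioning on that neuron yields a true input that realizes the cluster, and different clusters barely interact.

**Definition 1 (Network-wide multipliers).** The cone $\mathcal X_r$ consists of the matrices $X=\mathcal L_1^*(\Lambda)$ with
$$\Lambda\succeq0,\qquad\mathcal L_2^*(\Lambda)=0,\qquad\langle\mathcal L_0,\Lambda\rangle\le0,\qquad X_{22}\preceq0.$$
Here $^*$ denotes the adjoint, and $X_{22}$ is the lower right $n\times n$ block.

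## 4. Certifying Valid Incremental Quadratic Constraints via Semidefinite Programming

**Theorem 1.** Let Assumption 1 hold, let $\eta\in(0,1]$, and put $r=\lceil10^4\Gamma^{12}/\eta\rceil^2$. Consider the condition
$$M(Q_0,\dots,Q_{\ell-1},Q_f)+T^\top XT\preceq0,\qquad Q_k\in\mathcal Q_k,\quad X\in\mathcal X_r.\tag{5}$$

1. **Sufficiency.** For any symmetric $Q_f$, if (5) is feasible then (1) holds.
2. **Necessity up to $\eta$.** If $Q_f$ is output-concave and (1) holds, then (5) is feasible with $Q_f^\eta$ in place of $Q_f$.
3. **Size.** The cone $\mathcal X_r$ does not depend on $Q_f$. The order of $\Lambda$ and the number of linear constraints on it are at most
$$(n_0+n+s)^4\exp\!\Big(O\big(\Gamma^{27}\eta^{-2}\log(2/\eta)\big)\Big).$$

Taking $X=0$ recovers (2). Like (2), condition (5) is jointly linear in $Q_f$ and the multipliers.

For Lipschitz estimation, let $L$ be the true Lipschitz constant on $\mathcal C_0$. Let $\rho^\star$ be the infimum of $\rho$ subject to (5) with $Q_f=\operatorname{blkdiag}(\rho I,-I)$. Theorem 1 gives
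$$L^2\le\rho^\star\le L^2+\eta\max\{1,L^2\}.\tag{6}$$

For contraction, suppose (3) is valid for some $\gamma\in[0,1]$ and $I\preceq P\preceq\chi I$. Then $\|Q_f\|\le\chi':=\chi\max\{1,\|[A_p\ B_p]\|^2\}$. Since $M$ decreases as $Q_f$ increases, (5) is feasible at the rate $\gamma+\eta\chi'$, with $P\succeq I$ as a decision variable.

## 5. Comparison with Other Methods

### 5.1 Layerwise Multipliers and Branch and Bound

One could try to reach the accuracy (6) by enlarging the sets $\mathcal Q_k$ and splitting the region into cells. By a *cell* we mean a set equal to the closure of its interior.

**Proposition 1.** Let $N>k\ge4$. There is a tanh network with two hidden layers of width $N$ that has $\Gamma=2$ and $L=5/12$ on the unit ball, and has the following property. In every cover of the ball by fewer than $\binom Nk$ cells, there is a cell on which (2) certifies no Lipschitz bound below
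$$\frac5{12}+\frac1{4\sqrt k}.$$
This holds even if the multiplier sets contain all matrices valid on the exact reachable sets of that cell.

Without splitting, (2) therefore has an error of at least $1/8$ on these networks. With splitting, a fixed small error $\eta$ costs $N^{\Omega(\eta^{-2})}$ cells as $N\to\infty$. The certificate (5) reaches that error with size $N^4$ times a function of $\eta$.

### 5.2 Limits for Arbitrary Certificates

The Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It states that time $2^{\Omega(N)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

**Proposition 2.** Consider networks with one hidden layer and spectral norms bounded by an absolute constant, on boxes with $R\le2$.

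1. For tanh activations, Gap-ETH rules out approximating $L$ within additive error $\eta$ in time $2^{o(\eta^{-2})}$ times a polynomial in the input length.
2. For ReLU activations, approximating $L$ within some absolute additive constant is NP-hard.

In the instances of part 1, $\Gamma=O(1)$ and $L$ is close to $1$, so (6) gives additive error $O(\eta)$. Hence, under Gap-ETH, the dependence on $\eta$ in Theorem 1 is optimal up to the logarithm, among certificates that can be built and solved in time polynomial in their size.

## 6. Conclusion

We turned the layerwise LMI of Hashemi, Ruths and Fazlyab into a condition that is also necessary, up to an arbitrary margin, for output-concave constraints on smooth networks. Its size is a fixed polynomial in the dimensions times a function of $\Gamma$ and the margin. We do not prove a converse without output-concavity, and we have not optimized the dependence on $\Gamma$. Finding small subcones of $\mathcal X_r$ that keep much of its strength is a natural next step.

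## Appendix A. Proofs

The numerical estimates in A.2 and A.3 use $1\le\ell\le\Gamma$, $\sqrt r\ge150\Gamma^6$ and $\theta\le r^{-9}$.

### A.1 Proof of Lemma 1

*Part 1.* We have $(I-K\Delta)^{-1}[A\ K]=(I-\mathbf W_h(D+\Delta))^{-1}\mathbf W$. Block $(k,j)$ of this matrix vanishes for $j>k$. For $j\le k$, it is the product of $W_k,\dots,W_j$ interlaced with diagonal contractions. Summing the $\ell$ block diagonals bounds the norm by $\Gamma/\max\{1,\kappa R\}$. On $\mathcal C$ we have $\|\xi\|\le\kappa R\le\Gamma$. Writing $\psi(u)=\Delta u$ with secant slopes gives $u(\xi)=(I-K\Delta)^{-1}A\xi$, so $\|u(\xi)\|\le\Gamma$.

*Part 2.* The first two bounds follow from $Av+Kw=(I-K\Delta)^{-1}Av$ and $\|\Delta\|\le2$. The third follows from
$$\omega-\Delta(Av+K\omega)=(I-\Delta K)(\omega-w),\qquad(I-\Delta K)^{-1}=I+\Delta(I-K\Delta)^{-1}K.$$

*Part 3.* If $T\mathbf x=(v,\omega)$, then $\mathbf x=(v,D\mathbf W\mathbf x+\omega)$. Applying $\mathbf W$ and solving gives $\mathbf W\mathbf x=Av+K\omega$, which proves the formula for $T^{-1}$. By the chain rule, the derivative of $\mathbf x(x)$ in direction $v$ satisfies $\dot{\mathbf x}=(v,(D+\Delta)\mathbf W\dot{\mathbf x})$ with $\delta=\psi'(u(\xi))$. Hence $T\dot{\mathbf x}=(v,\omega)$ with $\omega=\Delta(Av+K\omega)$. ∎

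### A.2 Proof of Lemma 2

Let $(v,w)$ be a tangent pair at $\xi$ with $\|v\|=1$. Put $u=u(\xi)$, $p=\psi(u)$, $S=\{j:|u_j|>\tau\}$ and $y=\mathbf 1_S$, so that $|S|\le r$.

Let $u^\circ$ be $u\circ y$ rounded toward zero to the grid $\theta\mathbb Z$. Then $\|u-u^\circ\|_\infty\le\tau$ and $|p_j-\psi_j(u_j^\circ)|\le\tau|u_j|$. The vector $w^\circ=w(\psi'(u^\circ),v)$ is supported on $S$. By Lemma 1, $\|w^\circ\|\le2\Gamma$ and
$$\|w-w^\circ\|\le3\Gamma\,\|(\psi'(u)-\psi'(u^\circ))\circ(Av+Kw)\|\le3\Gamma^2\tau.$$

Suppose $h$ is injective on $S$. Let $\sigma$ have $B=h(S)$. For $j\in S$, attach to $h(j)$ the number $u_j^\circ$ and the rounding of $w_j^\circ$ toward zero. Then $\bar u\circ y=u^\circ$, so (P1) and (P2) hold. Also $\|\bar w\circ y-w^\circ\|\le\theta\sqrt r\le\tau$. The left side of (P3) is at most $\theta+2\Gamma\theta\sqrt r\le r\theta$ for $j\in S$, and at most $2\Gamma+6\Gamma^2\le r$ for $j\notin S$. Thus evaluation at $(y,\xi,p,v,w)$ satisfies (M1)–(M4). Take it as $\mathbb E_{h,\sigma}$, and set the functionals of the other patterns to zero.

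If $h$ is not injective on $S$, set all its functionals to zero. This happens for at most a fraction $r^2/m$ of $\mathcal H$. Hence $Y=yy^\top$ and $Z=(v,w)(v,w)^\top$ satisfy (G1)–(G3).

For compactness, note that $Z$ and the moment matrices are positive semidefinite, with traces bounded by (M4), (G1) and (G2). Condition (M2) gives $\mathbb E[y_iy_j]\ge0$, so $0\le Y_{ij}\le r^2$. The slack variables are bounded by (M3).

Finally, there are fewer than $2n$ hash functions and at most $(1+m(4\Gamma/\theta+1)^2)^r=r^{O(\ell^2r)}$ patterns. Each pair contributes $O(m(n_0+n+s)^3)$ to the order and to the number of variables. ∎

### A.3 Proof of Lemma 3

Fix a feasible point of (4), and set
$$\alpha=150\Gamma^5\tau\le1,\qquad\lambda=\frac{270\Gamma^4}{\alpha}\le\frac{2\sqrt r}{\Gamma^2},\qquad X=X_0+2\alpha I=\begin{bmatrix}H&U^\top\\U&G\end{bmatrix}.$$
Let $F_0$ and $F$ be the quadratic forms of $X_0$ and $X$. We have $\|X\|\le3$ and $\|U\|\le1$. Since $(v,0)$ is a tangent pair at $\xi=0$, we also have $H\succeq2\alpha I$.

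**Step 1: the interaction graph.** The five $n\times n$ matrices
$$K,\quad G,\quad AH^{-1}A^\top,\quad AH^{-1}U^\top,\quad UH^{-1}U^\top$$
have norm at most $\sqrt r$. Join distinct neurons $i,j$ if entry $(i,j)$ or $(j,i)$ of one of them exceeds $\theta$ in absolute value. Let $\operatorname{dist}$ be the distance in this graph. Degrees are at most $10r/\theta^2$, so a ball of radius $\ell$ has at most $\theta^{-3\ell}$ vertices.

We claim that, whenever $\|\delta\|\le\Gamma$,
$$\big|\big((I-K\Delta)^{-1}K\big)_{ij}\big|\le r^{-8}\qquad\text{if }\operatorname{dist}(i,j)\ge\ell.\tag{7}$$
The matrix in (7) equals $\sum_{k=0}^{\ell-2}K(\Delta K)^k$. Split $K=K_b+K_s$, where $K_b$ keeps the entries exceeding $\theta$ in absolute value. For $k\le\ell-2$, entry $(i,j)$ of $K_b(\Delta K_b)^k$ vanishes, and
$$K(\Delta K)^k-K_b(\Delta K_b)^k=\sum_{a=0}^k(K_b\Delta)^aK_s(\Delta K)^{k-a}.$$
By Cauchy–Schwarz, the absolute row sums of $K_b\Delta$ and the absolute column sums of $\Delta K$ are at most $\Gamma^2$. The entry in (7) is therefore at most $\ell^2\Gamma^{2\ell}\theta\le r^\ell\theta=r^{-8}$.

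**Step 2: choosing the hash function.** Define the nonnegative quantity
$$\operatorname{col}(h)=\sum_i\ \sum_{k:\operatorname{dist}(i,k)\le\ell}\ \sum_{j\ne k:\,h(j)=h(k)}Y_{ij}.$$
Since $Y$ does not depend on $h$, the average of $\operatorname{col}(h)$ is at most $2r^2\theta^{-3\ell}/m=2r^2\theta^4$. Together with (G3), this gives an $h$ such that
$$\operatorname{col}(h)+\operatorname{tr}Z_h\le\theta^3.\tag{8}$$
Fix this $h$. In Steps 3–6 we treat each pattern $\sigma$ separately, and write $\mathbb E=\mathbb E_{h,\sigma}$ and $\mu_i=\mathbb E[y_i]$. By (M1) and (M2), $\mu_i=0$ for $i\notin V$.

**Step 3: clusters.** Call distinct $j,k\in V$ *linked* if $\operatorname{dist}(j,k)\le\ell$, and call the connected components of $V$ under links *clusters*. Put
$$\mathcal E_\sigma=\sum_{\{j,k\}\text{ linked}}\mathbb E[(y_j-y_k)^2].$$
For linked $i,k$, the constraint for bucket $h(k)$ in (M2) gives
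$$\mathbb E[y_i-y_iy_k]=\sum_{j\ne k:\,h(j)=h(k)}\mathbb E[y_iy_j].$$
Adding the same identity with $i$ and $k$ exchanged gives $\mathbb E[(y_i-y_k)^2]$. By (G2) and (8), $\sum_\sigma\mathcal E_\sigma\le\operatorname{col}(h)\le\theta^3$.

For $\mu_i>0$, let $y^i=\mathbb E[y_iy]/\mu_i$. Call $i$ *good* if $\mu_i>0$ and $\sum_{\{j,k\}\text{ linked}}|y^i_j-y^i_k|\le\theta$. By (M3) and Markov's inequality, the sum of $\mu_i$ over neurons that are not good is at most $r\mathcal E_\sigma/\theta$.

Call a cluster $C$ good if it contains a good neuron, and choose one such neuron $i_C$. Since $y^{i_C}_{i_C}=1$, we have $y_j^{i_C}\ge1-\theta$ for all $j\in C$. By (P1), $C$ then meets each bucket at most once, so $|C|\le r$.

Define polynomials $\hat y_j=y_{i_C}$ for $j$ in a good cluster $C$, and $\hat y_j=0$ otherwise. In a good cluster, apply Cauchy–Schwarz along a path of fewer than $r$ links from $j$ to $i_C$. In the other clusters, use $\mathbb E[y_j^2]=\mu_j$. This gives $\mathbb E\|y-\hat y\|^2\le(r^2+r/\theta)\mathcal E_\sigma$. With $\hat w=\bar w\circ\hat y$, we obtain
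$$\sum_\sigma\mathbb E_{h,\sigma}\|\bar w\circ y-\hat w\|^2\le8\Gamma^2r\theta^2\le\tau^2.$$
By (M4), (G2) and the triangle inequality,
$$\Big(\sum_\sigma\mathbb E_{h,\sigma}\|w-\hat w\|^2\Big)^{1/2}\le5\Gamma^2\tau.\tag{9}$$

**Step 4: a true input realizes each good cluster.** Fix a good cluster $C$, and let
$$(y^*,\xi^*,p^*,v^*)=\mathbb E[y_{i_C}\cdot(y,\xi,p,v)]/\mu_{i_C}\in\mathcal P_{h,\sigma}.$$
Write $y^*=\mathbf 1_C+y'+y''$. Here $y'$ is supported on $C$ with $\|y'\|_\infty\le\theta$, and $y''$ is supported on $V\setminus C$ with $\|y''\|_1\le r$. The set $C^+=\{j:\operatorname{dist}(j,C)\le1\}$ is at distance at least $\ell$ from $V\setminus C$.

Let $u=u(\xi^*)$ and $u^C=\bar u\circ\mathbf 1_C$. We claim that
$$|u_j-u_j^C|\le9\Gamma^2\tau\qquad\text{for }j\in C^+.\tag{10}$$
Put $\hat u=A\xi^*+Kp^*$. By (P2), $\|\hat u\|\le\Gamma$ and $|\hat u_j-u_j^C|\le2\tau$ for $j\notin V\setminus C$. Decompose $p^*-\psi(\hat u)=d'+d''$, where
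$$d'=(p^*-\bar p\circ y^*)+\bar p\circ y'+(\psi(u^C)-\psi(\hat u))\circ(\mathbf 1-\mathbf 1_{V\setminus C}),$$
$$d''=\bar p\circ y''-\psi(\hat u)\circ\mathbf 1_{V\setminus C}.$$

We use $|\psi_j'(t)|\le|t|$, which also gives $|\bar p_j|\le2\Gamma^2$. The first two terms of $d'$ each have norm at most $\Gamma\tau$. Entry $j$ of the third is at most $2\tau(|\hat u_j|+\tau\mathbf 1_C(j))$ in absolute value, so its norm is at most $4\Gamma\tau$. Hence $\|d'\|\le6\Gamma\tau$. The vector $d''$ is supported on $V\setminus C$, and $\|d''\|_1\le2\Gamma^2r+\Gamma^2/2\le r^2$.

Let $\tilde\delta=\int_0^1\psi'(u+t(\hat u-u))\,dt$ and $\tilde\Delta=\operatorname{diag}(\tilde\delta)$. Then $\tilde\delta$ is admissible, $\|\tilde\delta\|\le\Gamma$, and
$$\hat u-u=(I-K\tilde\Delta)^{-1}K(d'+d'').$$
Apply Lemma 1 to $d'$ and (7) to $d''$. This gives $|\hat u_j-u_j|\le6\Gamma^2\tau+r^{-6}$ on $C^+$, which proves (10).

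**Step 5: a localized direction for each good cluster.** Put
$$\omega=\bar w\circ\mathbf 1_C,\qquad\bar\Delta=\operatorname{diag}(\psi'(u^C)),\qquad e(t)=\omega-\bar\Delta(At+K\omega)\quad(t\in\mathbb R^{n_0}).$$
Both $\omega$ and $e(t)$ are supported on $C$, and $\|\omega\|\le r$. For $j\in C$, (P3) gives
$$|e(v^*)_j|\le2r\theta+2\,|(K(\bar w\circ(y'+y'')))_j|\le2r\theta+4\Gamma^2\theta\sqrt r+4\Gamma r\theta.$$
Here we used $|K_{jk}|\le\theta$ for $k\in V\setminus C$. Thus $\|e(v^*)\|\le r^2\theta$, and $\lambda\|e(v^*)\|^2\le\theta$.

Let $t$ minimize $\Phi(t)=t^\top Ht+2\omega^\top Ut+\lambda\|e(t)\|^2$. Stationarity reads
$$Ht+U^\top\omega=A^\top\nu,\qquad\nu=\lambda\bar\Delta e(t),\tag{11}$$
and $\nu$ is supported on $C$. From
$$\lambda\|e(t)\|^2-\frac{r^2}{2\alpha}\le\Phi(t)\le\Phi(v^*)\le3r$$
we get $\lambda\|e(t)\|^2\le r^3$, and so $\|\nu\|^2\le4\lambda r^3\le r^4$. Since $|C|\le r$,
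$$\|\nu\|_1+2\|\omega\|_1\le r^3.\tag{12}$$
By (11), $At+K\omega=AH^{-1}A^\top\nu-AH^{-1}U^\top\omega+K\omega$. Its entries outside $C^+$ are therefore at most $r^3\theta$ in absolute value.

Now take the true slopes $\delta=\psi'(u)$, which satisfy $\|\delta\|\le\Gamma$, and set
$$e^\circ=\omega-\Delta(At+K\omega)=e(t)+(\bar\Delta-\Delta)(At+K\omega).$$
Using (10) on $C^+$ and the entrywise bound outside $C^+$, we find
$$\|e^\circ\|\le\|e(t)\|+9\Gamma^3\tau\|(t,\omega)\|+\Gamma r^3\theta.$$

Since $\xi^*\in\mathcal C$, the pair $(t,w(\delta,t))$ is tangent, so $F_0$ is nonnegative there. By Lemma 1, this pair has norm at most $3\Gamma\|t\|$ and lies within $3\Gamma\|e^\circ\|$ of $(t,\omega)$. Hence
$$\begin{aligned}F_0(t,\omega)&\ge-18\Gamma^2\|t\|\|e^\circ\|-9\Gamma^2\|e^\circ\|^2\\&\ge-\alpha\|t\|^2-\tfrac\lambda3\|e^\circ\|^2\\&\ge-\alpha\|t\|^2-\lambda\|e(t)\|^2-81\lambda\Gamma^6\tau^2\|(t,\omega)\|^2-\lambda\Gamma^2r^6\theta^2.\end{aligned}$$
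Our parameters satisfy $81\lambda\Gamma^6\tau^2\le\alpha$ and $\lambda\Gamma^2r^6\theta^2\le\theta$. Therefore
$$F(t,\omega)+\lambda\|e(t)\|^2\ge-\theta.\tag{13}$$

**Step 6: combining the clusters.** Write $t_C,\omega_C$ for the vectors of Step 5. Then $\hat w=\sum_Cy_{i_C}\omega_C$, where the sum runs over good clusters. Put $\hat t=\sum_Cy_{i_C}t_C$. By (M1), $\mathbb E[(v-\hat t)^\top H(v-\hat t)]\ge0$, so
$$\mathbb E\,F(v,\hat w)\ge\mathbb E\big[2v^\top(H\hat t+U^\top\hat w)-\hat t^\top H\hat t+\hat w^\top G\hat w\big].$$
Expand the right side. The terms involving a single cluster $C$ equal $\mu_{i_C}$ times
$$\begin{aligned}F(t,\omega)+2(v^*-t)^\top A^\top\nu&=F(t,\omega)+2\lambda\,e(t)^\top(e(t)-e(v^*))\\&\ge F(t,\omega)+\lambda\|e(t)\|^2-\lambda\|e(v^*)\|^2\ \ge\ -2\theta,\end{aligned}$$
by (11) and (13).

An ordered pair $C\ne C'$ contributes $\mathbb E[y_{i_C}y_{i_{C'}}]\,(\omega_C^\top G\omega_{C'}-t_C^\top Ht_{C'})$. No edge of the interaction graph joins $C$ to $C'$. By (11) and (12), each term in the parentheses is thus at most $r^6\theta$ in absolute value. All moments $\mathbb E[y_iy_j]$ are nonnegative, so (G1) and (G2) give
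$$\sum_\sigma\mathbb E_{h,\sigma}F(v,\hat w)\ge-2r^6\theta\sum_{i,j}Y_{ij}\ge-\frac2r.$$

**Step 7: conclusion.** We have $\sum_\sigma\mathbb E_{h,\sigma}\|(v,w)\|^2\le5\Gamma^2$. By (9) and Cauchy–Schwarz, replacing $\hat w$ by $w$ in the last sum changes it by at most
$$3\cdot5\Gamma^2\tau\,(2\sqrt5\,\Gamma+5\Gamma^2\tau)\le75\Gamma^3\tau\le\alpha/2.$$
By (8), $\langle X,Z_h\rangle\ge-3\theta^3$. Hence $\langle X,Z\rangle\ge-\alpha/2-2/r-3\theta^3>-\alpha$, and
$$\langle X_0,Z\rangle=\langle X,Z\rangle-2\alpha\operatorname{tr}Z>-11\Gamma^2\alpha=-1650\,\Gamma^8/\sqrt r.\qquad∎$$

### A.4 Proof of Theorem 1

*Sufficiency.* Let $X=\mathcal L_1^*(\Lambda)\in\mathcal X_r$. Pairing (4) with $\Lambda$ gives $\langle X,Z\rangle\ge-\langle\mathcal L_0,\Lambda\rangle\ge0$ on $\mathcal R_r$. By Lemma 2 and homogeneity, the form of $X$ is nonnegative on tangent pairs.

Let $x,x'\in\mathcal C_0$ and $\mathbf d=\mathbf x(x)-\mathbf x(x')$. Integrating along the segment between them gives $T\mathbf d=\int_0^1(x-x',w_t)\,dt$, where each integrand is a tangent pair by Lemma 1. Since $X_{22}\preceq0$, Jensen's inequality yields $\mathbf d^\top T^\top XT\mathbf d\ge0$. The layer terms of $\mathbf d^\top M\mathbf d$ are nonnegative because each $Q_k$ is valid. Evaluating (5) at $\mathbf d$ therefore gives (1).

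*Necessity.* The case $Q_f=0$ is trivial. Otherwise, put
$$\Pi=\begin{bmatrix}E_0\\W_\ell E_\ell\end{bmatrix}T^{-1},\qquad X=\Pi^\top Q_f^\eta\,\Pi=\Pi^\top Q_f\Pi+\eta\|Q_f\|\operatorname{blkdiag}(I_{n_0},0).$$
Then $M(0,\dots,0,Q_f^\eta)+T^\top XT=0$, so it suffices to show that $X\in\mathcal X_r$.

Output-concavity gives $X_{22}\preceq0$. By Lemma 1, $\|\Pi\|^2\le1+\Gamma^2(\Gamma+1)^2\le5\Gamma^4$, and $\Pi$ maps each tangent pair to $(v,f'(x)v)$ for the corresponding $x\in\mathcal C_0$. Letting $x'\to x$ in (1) shows that the form of $Q_f$ is nonnegative at $(v,f'(x)v)$ for interior $x$. By continuity, this holds on all of $\mathcal C_0$.

Lemma 3 thus applies to $\Pi^\top Q_f\Pi/(5\Gamma^4\|Q_f\|)$. With $\operatorname{tr}Z_{11}=1$, it gives
$$\min_{Z\in\mathcal R_r}\langle X,Z\rangle\ge\|Q_f\|\big(\eta-8250\,\Gamma^{12}/\sqrt r\big)>0.$$

A semidefinite program whose feasible set is nonempty and compact has a strictly feasible dual, and hence no duality gap (Ben-Tal and Nemirovski, 2001). By Lemma 2, the minimum above therefore equals
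$$\sup\{-\langle\mathcal L_0,\Lambda\rangle:\ \Lambda\succeq0,\ \mathcal L_1^*(\Lambda)=X,\ \mathcal L_2^*(\Lambda)=0\}.$$
This supremum is positive, so some feasible $\Lambda$ has $\langle\mathcal L_0,\Lambda\rangle\le0$. Hence $X\in\mathcal X_r$.

*Size.* The construction does not involve $Q_f$. The bound follows from Lemma 2 with $r=O(\Gamma^{24}\eta^{-2})$ and $\ell\le\Gamma$. ∎

### A.5 Proof of Proposition 1

Choose $\beta,\beta'$ with $\tanh\beta=1/2$ and $\tanh\beta'=2/3$. Let $f$ apply
$$g(t)=\tanh\big(\tanh(t-\beta)+\tfrac12+\beta'\big)$$
to each of $N$ coordinates. All weights are identities, so $\Gamma=2$ with $\kappa=1$ and $c=0$.

With $a=\tanh(t-\beta)$, we have $g'(t)=(1-a^2)\operatorname{sech}^2(a+\frac12+\beta')$. The logarithm of this expression is concave in $a$ and stationary at $a=-1/2$. Hence $L=g'(0)=\frac34\cdot\frac59=\frac5{12}$.

The $\binom Nk$ points $\mathbf 1_S/\sqrt k$ with $|S|=k$ lie in the unit ball, so some cell contains two of them, $x$ and $x'$. Pick $i$ with $x_i=1/\sqrt k$ and $x_i'=0$. The function $\operatorname{sech}^2(t-\beta)$ is concave on $[0,\beta]$, and $1/2<\beta<5/9$. Comparing it with its chord gives
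$$\zeta:=\operatorname{sech}^2(x_i-\beta)\ge\frac34+\frac9{20\sqrt k}.$$

Let $e_i$ be the $i$-th unit vector. Take small increments along $e_i$ at interior points of the cell approaching $x$ and $x'$. In the limit, the form of every valid $Q_0$ is nonnegative at $(e_i,\zeta e_i)$, and that of every valid $Q_1$ is nonnegative at $(e_i,\frac59e_i)$. Evaluating (2) with $Q_f=\operatorname{blkdiag}(\rho I,-I)$ at $(e_i,\zeta e_i,\frac59\zeta e_i)$ then gives
$$\sqrt\rho\ge\frac59\zeta\ge\frac5{12}+\frac1{4\sqrt k}.\qquad∎$$

### A.6 Proof of Proposition 2

We reduce from Max-Cut, whose link to slope-based Lipschitz bounds is used by Wang et al. (2022). We need the following standard facts. There is $c_0>0$ such that approximating the maximum cut $\mathrm{MC}$ of a multigraph with $N$ vertices and $N'$ edges within $c_0N'$ is NP-hard. Under Gap-ETH it takes time $2^{\Omega(N)}$, even when $N'=O(N)$. These follow from the PCP theorem (Arora et al., 1998) and from Gap-ETH, respectively, through the linear-size reductions of Papadimitriou and Yannakakis (1991).

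Discard isolated vertices. Let $J$ be the signed edge–vertex incidence matrix and $d_i$ the degrees. Put
$$q_i=\lceil\sqrt{d_i}\rceil,\qquad q_0=\lceil\sqrt{N'}\rceil,\qquad a_i=q_i/q_0,\qquad\epsilon=1/\lceil\sqrt N\rceil.$$
The input is $x=(x_*,x',x'')\in\mathbb R\times\mathbb R^N\times\mathbb R^{N'}$. It ranges over the box $|x_*|\le\epsilon$, $\|x'\|_\infty\le\epsilon$, $\|x''\|_\infty\le\epsilon^2/N'$, which has $R\le2$. For an even function $g$, define
$$u=x'+\operatorname{diag}(q_1,\dots,q_N)^{-1}J^\top x'',\qquad f_0(x)=\sum_{i=1}^Na_i\,g(u_i).$$
The weights are rational, with $\|a\|^2\le8$ and $\|J\operatorname{diag}(q_1,\dots,q_N)^{-1}\|^2\le2$. On the box, $\|u\|_\infty\le\epsilon+\epsilon^2$, and $u$ takes every value in $\{\pm\epsilon\}^N$.

The gradient is $\nabla f_0=(0,\ a\circ g'(u),\ Jg'(u)/q_0)$, and its norm is convex in the vector $g'(u)$. Over a cube $[-\gamma,\gamma]^N$ of such vectors, the norm is maximized at a vertex, with value $\gamma\Theta$, where
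$$\Theta^2=\|a\|^2+4\,\mathrm{MC}/q_0^2\le12.$$
Since $q_0^2\le4N'$, knowing $\Theta$ within a small absolute constant determines $\mathrm{MC}$ within $c_0N'$.

*Part 2.* Take $g(t)=|t|$. Then $f_0$ is a ReLU network with $L=\Theta$.

*Part 1.* Take $g(t)=\tanh(1+t)+\tanh(1-t)$. Then $g'$ is odd and $g''(0)\ne0$, so the maximum of $\|\nabla f_0\|$ on the box is $|g''(0)|\,\epsilon\Theta+O(\epsilon^2)$.

Let $f(x)=\tanh(x)+f_0(x)e_*$, where $e_*$ is the unit vector of the coordinate $x_*$. This is a tanh network with one hidden layer and bounded spectral norms. Its Jacobian is within $O(\epsilon^2)$ of $I+e_*\nabla f_0^\top$. Because $\nabla f_0\perp e_*$, the latter has norm $\frac12\big(\|\nabla f_0\|+\sqrt{\|\nabla f_0\|^2+4}\big)$. Therefore
$$L=1+\tfrac12|g''(0)|\,\epsilon\Theta+O(\epsilon^2).$$
For large $N$, approximating $L$ within $\eta=c_1\epsilon$, with $c_1$ a small absolute constant, approximates $\mathrm{MC}$ within $c_0N'$. A running time of $2^{o(\eta^{-2})}$ times a polynomial would be $2^{o(N)}$, contradicting Gap-ETH. ∎
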